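# Twice-Universal Linear Prediction by Completing the Square

Claude

*Autonomous unpublished manuscript*

Feder and Singer showed that a weighted average of recursive least squares predictors competes, on every bounded sequence, with the best linear predictor of any order up to $M$. We give a short proof of their bound. The regularized squared error is treated as one quadratic form in the parameters and the samples together, and the square is completed one variable at a time. Both the sequential prediction errors and the parameter redundancy can be read from the result. The proof uses no Gaussian integral, matrix update formula, or expression for the prediction variance. It retains the original constants, weakens the eigenvalue hypothesis, and makes the remainder explicit.

## 1 Introduction

A sequential linear predictor is "twice universal" if its average squared error approaches that of the best fixed predictor when both the coefficients and the model order are chosen in hindsight. Feder and Singer [1] construct such a predictor by running regularized least squares at each order $p\le M$ and weighting the outputs by past performance. After $n$ samples, its excess error consists of a parameter redundancy of order $p\ln(n)/n$ and a model order redundancy of order $\ln(M)/n$.

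The second term follows from Jensen's inequality, so the work lies in the first. We obtain it by writing one quadratic form as a weighted sum of squares in two ways. With the parameters listed first, the squares contain the errors of a fixed predictor. With the samples listed first, they contain the errors of the sequential predictor. The weights have the same product in both cases, and this forces most of the sequential weights to be close to one. No individual weight has to be computed.

## 2 Statement of the Problem and Main Result

Let $x[t]$, $1-M\le t\le n$, be real numbers with $|x[t]|\le A$. The samples with $t\le0$ are known at the start and may be zero. For a given order $p$, put

$$
\underline x[t]=[x[t-1],\dots,x[t-p]]^T,\qquad
R^t=\sum_{k=1}^t\underline x[k]\underline x[k]^T,\qquad
r^t=\sum_{k=1}^t x[k]\underline x[k].
$$

The loss of a predictor $\hat x$ is $l_n(\hat x)=\sum_{t=1}^n(x[t]-\hat x[t])^2$, and the fixed linear predictors are $\hat x_{\underline a}[t]=\underline a^T\underline x[t]$.

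Given $c,\sigma>0$, let $\delta=c/\sigma^2$ and

$$
\underline a_p[t]=(R^t+\delta I)^{-1}r^t
=\arg\min_{\underline a}\Big\{\delta\|\underline a\|^2+\sum_{k=1}^t(x[k]-\underline a^T\underline x[k])^2\Big\}.
$$

The linear output of order $p$ is $\tilde x_p[t]=\underline a_p[t-1]^T\underline x[t]$. The prediction $\hat x_p[t]$ is this output clipped to $[-A,A]$. The twice-universal predictor is

$$
\hat x_{tu}[t]=\sum_{i=1}^M\mu_i[t]\,\hat x_i[t],\qquad
\mu_i[t]=\frac{\exp(-l_{t-1}(\hat x_i)/2c)}{\sum_{k=1}^M\exp(-l_{t-1}(\hat x_k)/2c)}.
$$

**Theorem 1** *Let $\lambda>0$, $c=4A^2$ and $\sigma^2=A^4/\lambda^2$. For every $n\ge1$ and every order $p\le M$ at which the smallest eigenvalue of $R^n/n$ is at least $\lambda$,*

$$
\frac1n l_n(\hat x_{tu})\le\min_{\underline a}\frac1n l_n(\hat x_{\underline a})
+\frac{4A^2p}{n}\left(\ln\frac{A^4(p+1)n}{8\lambda^2}+1\right)
+\frac{8A^2}{n}\ln M+\frac{16A^2p}{n^2}. \tag{1}
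$$

Minimizing over $p$ gives the main result of [1] (Theorem 1 and equation (7) there), with the values of $c$ and $\sigma$ selected in its proof. The eigenvalue condition is needed here only at the final time and only at the order being compared.

In [1], the restriction of predictions to $[-A,A]$ is introduced during the proof, to justify $c=4A^2$, and is omitted from the statement. We have made it part of the definition. Section 5 shows that it cannot be dropped in general, and also treats the statement exactly as printed.

The proof of Theorem 1 is contained in Sections 3 and 4, which bound the parameter redundancy and the model order redundancy in turn.

## 3 Fixed-Order Linear Prediction

In this section the order $p$ is fixed, and no eigenvalue condition is imposed.

**Theorem 2** *For every $\delta>0$ and every $\underline a\in\mathbb R^p$,*

$$
l_n(\hat x_p)\le l_n(\hat x_{\underline a})+\delta\|\underline a\|^2+4A^2p\ln\left(1+\frac{nA^2}{\delta}\right).
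$$

This inequality is known from Azoury and Warmuth [2, Theorem 4.6]; our contribution is the proof. The closest arguments are those of Zhdanov and Vovk [3] and Zhdanov and Kalnishkan [4], which have three separate ingredients:

1. An identity equates the regularized batch loss with the sequential loss weighted by $(1+\underline x[t]^T(R^{t-1}+\delta I)^{-1}\underline x[t])^{-1}$. It is derived from Gaussian likelihoods in [3] [4], and is implicit in the recursive calculation of [2].
2. A determinant identity evaluates the product of these weights.
3. A determinant inequality bounds that product.

We replace all three by one application of Lagrange's method of completing the square. The idea is an algebraic counterpart of evaluating one likelihood in several ways, as in [4], and the link between triangular factorization and prediction errors is classical [5]. The last step, from weighted to clipped errors, is taken from [3].

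**Lemma 1** *A positive definite quadratic form can be written as*

$$
Q(z_1,\dots,z_N)=\sum_{j=1}^N d_j\big(z_j-f_j(z_1,\dots,z_{j-1})\big)^2,
$$

*with weights $d_j>0$ and linear functions $f_j$, where $f_1=0$. In any such expression:*

*(i) the product of the weights is the determinant of the matrix of $Q$;*

*(ii) $d_j$ is at most the coefficient of $z_j^2$ in $Q$;*

*(iii) if $Q$ is minimized with $z_1,\dots,z_{j-1}$ held fixed, the minimizer has $z_j=f_j(z_1,\dots,z_{j-1})$.*

**Proof:** Complete the square in $z_N$. What remains is $Q$ restricted to $z_N=f_N$, which is a positive definite form in the other variables, so we may repeat. For (i), the substitution $z_j\mapsto z_j-f_j$ is triangular with unit diagonal. For (ii), evaluate $Q$ at the $j$-th unit vector. For (iii), the first $j-1$ squares are fixed, and the others can all be made zero in turn. ∎

**Proof of Theorem 2:** Keep the vectors $\underline x[1],\dots,\underline x[n]$ at their observed values, introduce free variables $y_1,\dots,y_n$, and let

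$$
Q(y,\underline a)=\delta\sum_{i=1}^p a_i^2+\sum_{t=1}^n\big(y_t-\underline a^T\underline x[t]\big)^2. \tag{2}
$$

For the ordering $a_1,\dots,a_p,y_1,\dots,y_n$, this already has the shape of Lemma 1. Hence $Q$ is positive definite with determinant $\delta^p$.

Now apply the lemma with the ordering $y_1,\dots,y_n,a_1,\dots,a_p$, and call the weights $\gamma_1,\dots,\gamma_n,d_1,\dots,d_p$. By (ii), $\gamma_t\le1$ and $d_i\le\delta+nA^2$. By (i), therefore,

$$
\prod_{t=1}^n\frac1{\gamma_t}=\frac{d_1\cdots d_p}{\delta^p}\le\left(1+\frac{nA^2}{\delta}\right)^p. \tag{3}
$$

To identify the $t$-th square, fix $y_k=x[k]$ for $k<t$ and minimize (2) over the other variables. Whatever $\underline a$ is, the best choice of $y_k$ for $k\ge t$ is $\underline a^T\underline x[k]$. The remaining terms are minimized by $\underline a=\underline a_p[t-1]$. Thus (iii) gives $f_t(x[1],\dots,x[t-1])=\tilde x_p[t]$.

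Write $e_t=x[t]-\tilde x_p[t]$. Setting $y_t=x[t]$ for all $t$ and discarding the last $p$ squares gives, for every $\underline a$,

$$
\sum_{t=1}^n\gamma_te_t^2\le l_n(\hat x_{\underline a})+\delta\|\underline a\|^2. \tag{4}
$$

The clipped squared error is at most $e_t^2$ and also at most $4A^2$. Since $0<\gamma_t\le1$,

$$
(x[t]-\hat x_p[t])^2\le\gamma_te_t^2+4A^2(1-\gamma_t)\le\gamma_te_t^2+4A^2\ln\frac1{\gamma_t}.
$$

Sum over $t$ and apply (3) and (4). ∎

## 4 Proof of the Main Result

It remains to combine the orders and insert the constants. For the first task we repeat the standard concavity argument of [6] [7]. For the second we use a familiar bound on the norm of the least squares solution; see, for example, [8].

**Proof of Theorem 1:** The function $F(u)=e^{-u^2/2c}$ is concave for $|u|\le\sqrt c=2A$, and every error $x[t]-\hat x_i[t]$ lies in this interval. Let $W_t=\frac1M\sum_i e^{-l_t(\hat x_i)/2c}$, so that $W_0=1$. By Jensen's inequality,

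$$
\frac{W_t}{W_{t-1}}=\sum_{i=1}^M\mu_i[t]\,F(x[t]-\hat x_i[t])\le F(x[t]-\hat x_{tu}[t]).
$$

Multiplying over $t$ gives $\frac1M e^{-l_n(\hat x_p)/2c}\le W_n\le e^{-l_n(\hat x_{tu})/2c}$, and so

$$
l_n(\hat x_{tu})\le l_n(\hat x_p)+8A^2\ln M. \tag{5}
$$

Let $\underline a$ minimize $l_n(\hat x_{\underline a})$. Its fitted values are an orthogonal projection of $(x[1],\dots,x[n])$, so $n\lambda\|\underline a\|^2\le\underline a^TR^n\underline a\le nA^2$. Also $\lambda\le A^2$, because the diagonal entries of $R^n/n$ are at most $A^2$. With $\delta=4\lambda^2/A^2$, we obtain

$$
\delta\|\underline a\|^2\le4\lambda\le4A^2p. \tag{6}
$$

Finally, $\ln(1+u)\le\ln u+1/u$, applied to $u=nA^2/\delta=nA^4/(4\lambda^2)\ge n/4$, gives

$$
\ln\left(1+\frac{nA^2}{\delta}\right)\le\ln\frac{A^4(p+1)n}{8\lambda^2}+\frac4n. \tag{7}
$$

Substitute (6) and (7) in Theorem 2, combine with (5), and divide by $n$. ∎

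## 5 Algorithmic Issues

The decomposition of $Q$ belongs to the analysis only. The predictor runs recursive least squares with initial correlation matrix $\delta I$, as in [1]. Clipping adds $O(M)$ operations per sample and does not enter the coefficient updates.

One may ask whether clipping can be omitted. As printed, the theorem in [1] has no clipping and assumes $R^t\succeq\lambda tI$ for every $t\ge1$. Since $R^1$ has rank at most one, this can hold at all orders only if $M=1$. The natural correction is to assume it for $t\ge p$. The next result covers both readings. It is proved in the appendix and is not used for Theorem 1.

**Proposition 1** *Replace $\hat x_i$ by $\tilde x_i$ throughout the definition of $\hat x_{tu}$.*

*(a) If $M=1$, Theorem 1 remains true with a remainder $O(n^{-2})$ whose constant depends only on $A$ and $\lambda$.*

*(b) If $M=16$ and $A=2$, there are a periodic sequence with $|x[t]|\le1$ and a number $\lambda>0$ such that $R^t\succeq\lambda tI$ at every order $p\le M$ for all $t\ge p$, but (1) fails at $p=16$ for all large $n$. It fails for every fixed $c,\sigma>0$ and every $O(n^{-2})$ remainder.*

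## 6 Concluding Remarks

The parameter redundancy has a short explanation. Reordering the variables in (2) preserves the product of the weights. Each of the $p$ parameter weights can grow by a factor of at most $1+nA^2/\delta$, so the $n$ sample weights can fall short of one by a total of at most $p\ln(1+nA^2/\delta)$. Each unit of this shortfall costs at most $4A^2$ in squared error.

The factor $4A^2$ can be reduced to $A^2$ by changing the predictor so that the current regressor enters the correlation matrix [2] [9] [10]. Those results concern a different algorithm from the one in [1].

## A Proof of Proposition 1

Here we do need the values of the weights. Let $V_t=R^t+\delta I$ and $g_t=\underline x[t]^TV_t^{-1}\underline x[t]$. The decomposition in Lemma 1 shows that $\gamma_t$ is the minimum of $Q$ subject to $y_1=\dots=y_{t-1}=0$ and $y_t=1$. Thus

$$
\gamma_t=\min_{\underline a}\{\underline a^TV_t\underline a-2\underline a^T\underline x[t]+1\}=1-g_t,
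$$

which does not depend on $n$. Let $m_n$ be the minimum over $\underline a$ of the right side of (4), with $m_0=0$. The discarded squares vanish at the minimizer, so

$$
m_t-m_{t-1}=\gamma_te_t^2,\qquad l_n(\tilde x_p)=m_n+\sum_{t=1}^ng_te_t^2. \tag{8}
$$

**Part (a).** For $p=1$ we have $g_t/\gamma_t=x[t-1]^2/V_{t-1}$. Taking $\underline a=0$ gives $m_t\le\sum_{k=1}^tx[k]^2\le V_{t-1}-\delta+2A^2$. Hence $g_t/\gamma_t\le\phi(m_t)$, where

$$
\phi(u)=\frac{A^2}{\delta+\max(u-2A^2,0)}
$$

is nonincreasing. Since $m_t$ is nondecreasing and $m_n\le nA^2$,

$$
\sum_{t=1}^n g_te_t^2\le\sum_{t=1}^n\phi(m_t)(m_t-m_{t-1})\le\int_0^{nA^2}\!\phi(u)\,du
\le\frac{2A^4}{\delta}+A^2\ln\left(1+\frac{nA^2}{\delta}\right).
$$

By (6) and (8), the total excess loss is at most $A^2\ln n+O(1)$, while (1) allows $4A^2\ln n+O(1)$. Both constants depend only on $A$ and $\lambda$. Thus (1) holds for $n\ge n_0(A,\lambda)$, and enlarging the coefficient of $n^{-2}$ covers smaller $n$.

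**Part (b).** We arrange for a large error $e_t$ to recur at times when the leverage $g_t$ is comparatively large. Vaškevičius and Zhivotovskiy [11] use this mechanism for regression with independent samples. Here it must be realized within a single sequence.

Let $p=16$, write $\langle\cdot\rangle$ for the average over $|z|=1$, and put

$$
\alpha(z)=(1-z/2)^p,\qquad b(z)=\sum_{k=0}^p(-z)^k,\qquad\kappa=(p+1)^2(9/4)^p.
$$

On the unit circle, $s=\kappa/|\alpha|^2\ge|b|^2$. The function $(s-|b|^2)^{1/2}$ is real and even in the angle. Truncating its Fourier series and shifting the indices gives real polynomials $q$ for which $|b|^2+|q|^2$ is arbitrarily close to $s$ in $L^1$.

Given $q$, form one period of $x$, starting at $t=0$, from the coefficients of $b$ and then $K$ copies of the coefficients of $q/\sqrt K$. Follow each block by $p$ zeros, and take $K$ large enough that $|x[t]|\le1$. For a real polynomial $w(z)=\sum_{j=0}^pw_jz^j$, the filtered blocks do not overlap, so

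$$
\sum_{t\text{ in a period}}\Big(\sum_{j=0}^pw_jx[t-j]\Big)^2=\big\langle|w|^2(|b|^2+|q|^2)\big\rangle. \tag{9}
$$

This form determines the matrix $S=\sum_{\text{period}}\underline x[t]\underline x[t]^T\succ0$ and the least squares vector $\underline a^*$ for one period. Define

$$
H=\big(x[p]-\underline a^{*T}\underline x[p]\big)^2\;\underline x[p]^TS^{-1}\underline x[p],
$$

noting that $x[p-j]=(-1)^j$ for $0\le j\le p$.

We first evaluate these quantities with $s$ in place of $|b|^2+|q|^2$ in (9). When $w(0)=1$, Parseval's identity gives $\langle|w/\alpha|^2\rangle\ge1$, with equality only for $w=\alpha$. The optimal error filter is therefore $\alpha$. In particular $a_p^*\ne0$, and the residual at time $p$ is $\alpha(-1)=(3/2)^p$.

Let $\underline v$ be the coefficient vector of $(1-z/2)^{p-1}$. Then $\underline v^TS\underline v=\kappa\langle|1-z/2|^{-2}\rangle=4\kappa/3$, and the Cauchy–Schwarz inequality gives

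$$
\underline x[p]^TS^{-1}\underline x[p]\ge\frac{(\underline v^T\underline x[p])^2}{\underline v^TS\underline v}
=\frac{(9/4)^{p-1}}{4\kappa/3}=\frac1{3(p+1)^2}.
$$

Hence $H\ge(9/4)^{16}/867>400$. By continuity, we may fix $q$ so that $H>400$ and $a_p^*\neq0$ for the actual sequence. Let $L$ be its period.

At each order $i\le p$, the first $i$ regressors form a triangular matrix with unit diagonal, so $R^t\succ0$ for $t\ge i$. Moreover, $R^t/t$ has a positive definite limit. One $\lambda>0$ therefore satisfies all the stated eigenvalue conditions.

For any fixed $\delta>0$, we have $V_t/t\to S/L$ and $\underline a_p[t]\to\underline a^*$. At the times $t=p+jL$, it follows that $g_te_t^2=(H+o(1))/j$. By (8),

$$
l_n(\tilde x_p)\ge\min_{\underline a}l_n(\hat x_{\underline a})+400\ln n-O(1).
$$

At each lower order, the coefficients also converge to the least squares vector for one period. All predictions are therefore bounded. Since $\underline a^*$ is unique and $a_p^*\ne0$, each lower order has a strictly larger limiting average loss, and its weight $\mu_i[t]$ decays exponentially. The total loss of the unclipped mixture thus differs from $l_n(\tilde x_p)$ by $O(1)$. But (1) allows a total excess of only $4A^2p\ln n+O(1)=256\ln n+O(1)$. ∎
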